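# A Sharp Phase Transition for the Multi-block Splitting Alternating Algorithm with Random Orthogonal Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-block splitting alternating algorithm (MSAA) of Zhao and Sun seeks a $K$-sparse solution of a linear system whose matrix concatenates $p$ orthogonal $m\times m$ blocks. Each iteration takes $\tau\in[K,2K]$ indices from an alternating sweep and $2K-\tau$ indices from the gradient. We determine how far a fast convergence guarantee covering all $\tau$ can go when the blocks are independent and Haar distributed, the solution is fixed in advance, and $p$ is large. The threshold is $K=m/(4p)$. For $K\le(\frac14-\eta)m/p$, with high probability MSAA converges linearly for every $\tau$ and every initial point. For $(\frac14+\eta)m/p\le K\le cm/\log p$, MSAA with $\tau=2K$ and the zero start needs, with high probability, more than $\exp(\sqrt p)$ iterations to recover a vector with $K$ entries $\pm1$ in the last block. If also $K\le\sqrt p$, it never recovers this vector. Gradient indices remove the barrier: with $\tau=K$, global linear convergence holds with high probability for $K\le cm/\log p$ and all $p\ge2$.

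**Key words.** Sparse solutions of linear systems, concatenated orthogonal matrices, splitting alternating algorithms, hard thresholding, phase transition, lower bounds

## 1. Introduction

A basic task in compressive sampling is to recover a $K$-sparse vector $x^*\in\mathbb R^n$ from
$$y=Ax^*,\qquad A=[\Phi_1,\dots,\Phi_p],\qquad n=pm, \tag{1.1}$$
where the $\Phi_j$ are $m\times m$ orthogonal matrices. Zhao and Sun [14] proposed MSAA for this task. It sweeps through the blocks, keeps $K$ coefficients in each, and then performs two small least-squares fits. We first review three relevant lines of work.

(i) *Coherence conditions.* Classical guarantees for unions of bases [4, 6] bound $K$ by a multiple of $1/\mu$, where $\mu$ is the mutual coherence. Since $\mu\ge m^{-1/2}$, they stop at $K=O(\sqrt m)$. The theorems of [14], which treat all values of the parameter $\tau$ alike, are also of coherence type. Their hypotheses, (3.5) and (5.3) in [14], imply $K<1/(m^2\mu^3)\le m^{-1/2}$, so as stated they admit no $K\ge1$. The experiments in [14] use random orthogonal blocks and succeed with $K$ proportional to $m$. We know of no published analysis of MSAA in that model.

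(ii) *Restricted isometry conditions.* Random matrices have the restricted isometry property (RIP) when $K\log(en/K)\le cm$ [1]. Under the RIP, $\ell_1$-minimization, hard thresholding pursuit and subspace pursuit recover every $K$-sparse vector [3, 5]. For (1.1) this allows $K$ of order $m/\log p$, which is the natural benchmark for MSAA.

(iii) *Sequential methods.* Blockwise thresholding is also the basis of morphological component analysis [11], and cyclic updates can be slow in the worst case [12]. The work closest to our analysis comes from lossy compression. The encoders of Venkataramanan, Sarkar and Tatikonda [13] and of No and Weissman [8] pass once through a sequence of random sections or rotations, and they shrink the residual geometrically; see also [10]. In those works the input is independent of the dictionary and there is no support to identify.

We show that this geometric decay, which is useful for compression, limits MSAA. The early blocks absorb the residual before the sweep reaches the late ones. Let the blocks be independent and Haar distributed, and let $x^*$ be fixed. We prove that one sweep acts like a gradient step whose step size in block $j$ is about
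$$e^{-j\theta},\qquad \theta\approx 2(K/m)\log(m/K).$$
This holds simultaneously for all supports the algorithm can visit, so it can be iterated. It has the following consequences, each with high probability.

- For large $p$ and $K\le(\frac14-\eta)m/p$, MSAA converges globally for every $\tau$, and the error falls by a factor $p^{-\eta}$ per iteration.
- For large $p$ and $(\frac14+\eta)m/p\le K\le cm/\log p$, the gradient-free case $\tau=2K$ needs more than $\exp(\sqrt p)$ iterations on explicit vectors. This happens from the zero start and, for $K\ge2$, from the default start of [14].
- For every $p\ge2$, MSAA converges globally if $K\log(en/K)\le c(2-\tau/K)m$. The default choice $\tau=K$ therefore meets the benchmark in (ii) up to a constant.

Thus a fast convergence guarantee for these matrices that covers all $\tau$ must fall short of the benchmark by a factor of order $p/\log p$. This also explains, for many blocks, the observation in [14] that gradient information improves performance.

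Section 2 recalls the algorithm and Section 3 analyzes the sweep. Convergence is shown in Section 4 and the lower bounds in Section 5. Section 6 combines them into the phase transition.

## 2. Multi-block splitting alternating algorithm

### 2.1. Notation

Let $B_j\subseteq\{1,\dots,n\}$ be the index set of block $j$, and let $a_i$ be the $i$th column of $A$. For $v\in\mathbb R^n$, we write $v_j\in\mathbb R^m$ for its $j$th block, $v(i)$ for its $i$th entry, and $v_S$ for its restriction to a set $S$. The norm $\|\cdot\|$ is Euclidean.

Entries are ranked by magnitude, with ties going to the smaller index. The set of the $s$ highest-ranked indices is $\mathcal L_s(v)$. We put $\mathcal H_s(v)=v_{\mathcal L_s(v)}$ and $\|v\|_{(s)}=\|\mathcal H_s(v)\|$. The minimizer of $\|y-Ax\|$ over vectors supported in $S$ is $x[S]$; if there are several, we take the one of least norm.

Throughout, $p\ge2$, the $\Phi_j$ are independent Haar orthogonal matrices, and $x^*$ is a deterministic $K$-sparse vector with support $T$. Set
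$$L=\log\frac{en}{K},\qquad \delta=\sqrt{\frac{KL}{m}},\qquad \beta=2-\frac{\tau}{K},\qquad \theta=\mathbb E\|g\|_{(K)}^2,$$
where $g$ is uniform on the unit sphere of $\mathbb R^m$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**We assume throughout that $\delta\le c_0$, where $c_0$ is a sufficiently small absolute constant.** In particular, $K/m$ is small and $m$ is large. Note that $e^{-KL}\le1/(en)$.

### 2.2. Algorithm description

**MSAA** [14]. The inputs are $A$, $y$, $K$ and an integer $\tau\in[K,2K]$.

- **S1.** Choose $x^{(0)}\in\mathbb R^n$ and $y_2^{(0)},\dots,y_p^{(0)}\in\mathbb R^m$, and let $k=0$.
- **S2.** For $j=1,\dots,p$, compute
$$u_j=y-\sum_{l<j}\Phi_l\tilde x_l-\sum_{l>j}y_l^{(k)},\qquad z_j=\Phi_j^Tu_j,\qquad \tilde x_j=\mathcal H_K(z_j).$$
- **S3.** With $d=A^T(y-Ax^{(k)})$, form $\Lambda=\mathcal L_\tau(\tilde x)\cup\mathcal L_{2K-\tau}(d)$ and $\hat x=x[\Lambda]$.
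- **S4.** Form $S^+=\mathcal L_K(\hat x)$, $x^{(k+1)}=x[S^+]$ and $y_j^{(k+1)}=\Phi_jx_j^{(k+1)}$. Increase $k$ and return to S2.

For $p=2$ this is the two-block algorithm of [14]. The *zero start* is $x^{(0)}=0$, $y_j^{(0)}=0$. The *default start* of [14] is $x^{(0)}=0$, $y_j^{(0)}=y/p$.

A *state* is an index set $S$ with $|S|\le K$. There are at most $e^{KL}$ states. The algorithm is *in state $S$* if $x^{(k)}=x[S]$ and $y_j^{(k)}=\Phi_jx^{(k)}_j$ for all $j$. Every run is in some state from $k=1$ on, and the zero start is the state $\emptyset$.

In state $S$ we write $x=x[S]$, $h=x^*-x$ and $r_0=Ah$. Step S2 then becomes
$$z_j=x_j+\Phi_j^Tr_{j-1},\qquad r_j=r_{j-1}-\Phi_j(\tilde x_j-x_j)=\Phi_j(z_j-\tilde x_j). \tag{2.1}$$

**Remark 2.1.** Both $\tilde x$ and $\hat x$ have at least $2K$ zeros in $B_1$. By the tie rule, $\mathcal L_\tau(\tilde x)$ and $S^+$ can therefore select a zero entry only from $B_1$. In particular, $S^+\subseteq\Lambda\cup B_1$.

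## 3. Analysis of the sweep

We use two standard facts.

**(F1)** Suppose that, given the past, $\xi_j$ is uniform on the unit sphere of a subspace of dimension at least $m/2$ and $w_j$ is known. If $\sum_j\|w_j\|^2\le V$, then
$$\mathbb P\Big(\Big|\sum_j\langle\xi_j,w_j\rangle\Big|>t\Big)\le2e^{-mt^2/(4V)}.$$
This follows by iterating the bound $\mathbb Ee^{\lambda\langle\xi,w\rangle}\le e^{\lambda^2\|w\|^2/(2D)}$ for a uniform unit vector $\xi$ in dimension $D$.

**(F2)** Let $g_1,\dots,g_p$ be independent uniform unit vectors in dimensions at least $m/2$. If $F$ is 1-Lipschitz in $(g_1,\dots,g_p)$ for the Euclidean norm, then $\mathbb P(|F-\mathbb EF|>t)\le2e^{-cmt^2}$ [7, Chapter 5].

As in [1], we pass from fixed vectors to all sparse vectors by a union bound over supports and over $\frac14$-nets, which have size at most $9^s$ in dimension $s$.

**Lemma 3.1.** *We have $K/m\le\theta\le2(K/m)\log(em/K)\le2\delta^2$. Moreover, $\theta=(2+o(1))(K/m)\log(m/K)$ as $K/m\to0$.*

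*Proof.* The bound $\theta\ge K/m$ is immediate. Let $G$ be standard Gaussian in $\mathbb R^m$. Its norm and direction are independent, so $m\theta=\mathbb E\|G\|_{(K)}^2$. With $t=2\log(m/K)$,
$$\mathbb E\|G\|_{(K)}^2\le Kt+m\,\mathbb E(G(1)^2-t)_+\le Kt+2me^{-t/2}=Kt+2K.$$
For the asymptotic lower bound, form $K$ disjoint groups of $\lfloor m/K\rfloor$ coordinates. The expected largest square in each group is $(2+o(1))\log(m/K)$. $\square$

The sweep is sequential, so we need a triangular form of the RIP. Let $\Gamma$ be the $n\times n$ matrix whose $(l,j)$ block is $\Phi_l^T\Phi_j$ for $l>j$ and zero otherwise. Then $A^TA=I+\Gamma+\Gamma^T$.

**Lemma 3.2.** *With probability at least $1-e^{-3KL}$, every $5K$-sparse $w$ satisfies*
$$\|(A^TA-I)w\|_{(5K)}\le C\delta\|w\|,\qquad \tfrac12\|w\|\le\|Aw\|\le2\|w\|, \tag{3.1}$$
$$\|\Gamma'w\|_{(5K)}\le C\delta\|w\|. \tag{3.2}$$
*Here $\Gamma'$ is any matrix obtained by multiplying the $(l,j)$ block of $\Gamma$ by $e^{-|s_l-t_j|}$, for real numbers $s_l,t_j$.*

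*Proof.* Fix unit vectors $v,w$ and put $Y_l=\sum_{j\le l}\Phi_jw_j$. Let $I_l$ be the indicator that $\|Y_j\|\le2$ for all $j<l$, and define
$$Z(v)=\sum_lI_l\langle\Phi_lv_l,Y_{l-1}\rangle.$$
By (F1), $\mathbb P(|Z(v)|>t)\le2e^{-mt^2/16}$, and the same bound holds for $Z(w)$.

If $l$ is the first index with $\|Y_l\|>2$, then $4<\|Y_l\|^2\le1+2Z(w)$. If there is no such index, then $Z(v)=v^T\Gamma w$. Hence
$$\mathbb P(|v^T\Gamma w|>t)\le4e^{-mt^2/16}\qquad(t\le1).$$
Take $t=C\delta$ and apply the union bound over supports and nets. With the stated probability, all $5K\times5K$ submatrices of $\Gamma$ have norm at most $C\delta$. This gives (3.1).

If $X$ is a standard Cauchy variable, then $e^{-|s|}=\mathbb Ee^{\mathrm isX}$. So $\Gamma'$ is an average of matrices $D_1\Gamma D_2$ with $D_1,D_2$ diagonal and unitary. Its submatrices obey the same norm bound, which gives (3.2). $\square$

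Suppose that (3.1) holds and $|\Lambda|\le2K$. The error $\hat h=x^*-x[\Lambda]$ satisfies $(A^TA\hat h)_\Lambda=0$, so $\|\hat h_\Lambda\|\le C\delta\|\hat h\|$. Since $\hat h=x^*$ outside $\Lambda$, we obtain
$$\|\hat h_\Lambda\|\le C\delta\|x^*_{T\setminus\Lambda}\|,\qquad \|\hat h\|^2\le(1+C\delta^2)\|x^*_{T\setminus\Lambda}\|^2. \tag{3.3}$$
In particular, $\|h_S\|\le C\delta\|h\|$ in every state $S$.

We can now describe the sweep. The proof conditions on the products already computed with a random matrix, a device familiar from [2] and, for Haar matrices, from [9].

**Theorem 3.3.** *There are an absolute constant $C_1$ and an event $\mathcal E$, with $\mathbb P(\mathcal E)\ge1-e^{-2KL}$, on which (3.1), (3.2) and the following hold. For every state $S$ there are numbers $1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_p>0$ such that:*

**(a)** $\underline\alpha_j\le\alpha_j\le\overline\alpha_j$, *where*
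$$\underline\alpha_j=\tfrac12e^{-(1+C_1\delta)j\theta},\qquad \overline\alpha_j=2e^{-(1-C_1\delta)j\theta}.$$

**(b)** $\|r_j\|^2\le(\alpha_j/\alpha_l)\|r_l\|^2$ *for $l\le j$.*

**(c)** *There is a vector $\varepsilon\in\mathbb R^n$ with $\|\varepsilon\|_{(4K)}\le C\delta\|h\|$ such that*
$$z_j=x_j+\alpha_{j-1}h_j+\sqrt{\alpha_{j-1}}\,\varepsilon_j,\qquad j=1,\dots,p.$$

**(d)** *If $p\ge4$, every $i\in\mathcal L_\tau(\tilde x)$ satisfies*
$$|z(i)|\ge\frac{\|r_3\|}{2\sqrt m}\ge\frac{\|(h_4,\dots,h_p)\|}{4\sqrt m}.$$

We take $c_0$ small enough that $C_1\delta\le\frac14$.

*Proof.* Fix a state $S$. By choosing the constants large, each exceptional event below can be given probability at most $e^{-6KL}$. The theorem then follows from Lemma 3.2 and a union bound over the states.

*Step 1: conditioning.* Put
$$U=S\cup T,\qquad U_j=U\cap B_j,\qquad n_j=|U_j|,\qquad K_j=(K-n_j)_+ .$$
Then $\sum_jn_j\le2K$. The columns $A_U$ determine $x$, $h$ and $r_0$.

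Let $\Psi_j$ consist of the columns of $\Phi_j$ outside $U_j$, and let $Q_j$ be the orthogonal projector onto their span $E_j$. Given $A_U$, the spaces $E_j$ are known, and the $\Psi_j$ are independent uniform isometries from $\mathbb R^{m-n_j}$ onto $E_j$. The vector $r_j$ is measurable with respect to $\mathcal F_j=\sigma(A_U,\Psi_1,\dots,\Psi_j)$.

Write $Q_jr_{j-1}=\|Q_jr_{j-1}\|\psi_j$, where $\psi_j\in E_j$ is an $\mathcal F_{j-1}$-measurable unit vector. Then $g_j=\Psi_j^T\psi_j$ is a uniform unit vector independent of $\mathcal F_{j-1}$. Thus $g_1,\dots,g_p$ are independent, and
$$z_j=\|Q_jr_{j-1}\|\,g_j\quad\text{outside }U_j. \tag{3.4}$$
Define
$$\theta_j=\|g_j\|^2_{(K_j)},\qquad \alpha_j=\prod_{l\le j}(1-\theta_l).$$
Decomposing along $\psi_j$ gives
$$\Psi_j\mathcal H_{K_j}(g_j)=\theta_j\psi_j+\sqrt{\theta_j(1-\theta_j)}\,\xi_j. \tag{3.5}$$
The last term is omitted if $K_j=0$. Otherwise, by rotation invariance, $\xi_j$ is uniform on the unit sphere of $E_j\cap\psi_j^\perp$ given $\mathcal F_{j-1}$ and $g_j$. The vectors $g_{j+1},\dots,g_p$ are independent of $\mathcal F_j$. So $\xi_j$ has the same law given $\mathcal F'_{j-1}=\sigma(\mathcal F_{j-1},g_1,\dots,g_p)$.

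By (F1) and a union bound over supports and nets, outside an exceptional event,
$$\|(g_1,\dots,g_p)\|_{(4K)}\le C\delta. \tag{3.6}$$
In particular, $\theta_j\le C\delta^2\le\frac12$.

*Step 2: proof of (a).* Let $G_j$ be standard Gaussian in $\mathbb R^{m-n_j}$. Then
$$(m-n_j)\,\mathbb E\theta_j=\mathbb E\|G_j\|^2_{(K_j)},\qquad \frac{K_j}{K}(m\theta-n_j)\le\mathbb E\|G_j\|^2_{(K_j)}\le m\theta.$$
The lower bound holds because deleting $n_j$ Gaussian coordinates lowers $\mathbb E\|\cdot\|_{(K)}^2$ by at most $n_j$. Since $m\theta\ge K$, it follows that
$$(1-2n_j/K)\,\theta\le\mathbb E\theta_j\le(1+C\delta^2)\,\theta.$$
Hence $\Sigma_j=\sum_{l\le j}\mathbb E\theta_l$ satisfies $|\Sigma_j-j\theta|\le C\delta^2(j\theta+1)$.

The function $F_j=(\sum_{l\le j}\theta_l)^{1/2}$ is 1-Lipschitz. By (F2), its variance is at most $C/m$. Also by (F2) and $p\le e^{KL}$, outside an exceptional event $|F_j-\sqrt{\Sigma_j}|\le C\delta$ for all $j$. Finally, (3.6) gives $F_j^2\le-\log\alpha_j\le(1+C\delta^2)F_j^2$. Together these bounds yield
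$$|\log\alpha_j+j\theta|\le C\delta(j\theta+1),$$
which implies (a).

*Step 3: proof of (b).* By (2.1), $\|r_j\|$ is the distance from $z_j$ to the set of $K$-sparse vectors. If $n_j\le K$, compare with the vector that keeps $z_j$ on $U_j$ and on the $K_j$ largest other entries. By (3.4),
$$\|r_j\|^2\le(1-\theta_j)\|Q_jr_{j-1}\|^2. \tag{3.7}$$
If $n_j>K$, then $\theta_j=0$, and comparison with $x_j$ gives $\|r_j\|\le\|r_{j-1}\|$. This proves (b), and this step uses no exceptional event.

*Step 4: a recursion for the residual.* Put $q_j=z_j-x_j=\Phi_j^Tr_{j-1}$. The set $\mathcal L_K(z_j)$ contains the $K_j$ highest-ranked indices outside $U_j$, and at most $n_j$ further indices outside $U_j$. Write
$$\tilde x_j-x_j=f_j+f'_j,$$
where $f_j$ is the restriction of $q_j$ to those $K_j$ indices. Then $f'_j$ is supported on a set that contains $U_j$ and has at most $2n_j$ elements.

At a selected index of this set, $f'_j$ equals $q_j$. At an unselected index it vanishes unless the index $i$ lies in $S$, in which case its magnitude is $|x(i)|\le|q(i)|+|z(i)|$. Since $|S\cap B_j|\le K$, the unselected indices $i\in S\cap B_j$ can be matched injectively with selected indices $i'\in B_j\setminus S$. For each such pair, $|z(i)|\le|z(i')|=|q(i')|$. Therefore $\|f'_j\|\le2\|q_j\|_{(2n_j)}$.

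Now use (3.4), (3.5) and the identity $Q_jr_{j-1}=r_{j-1}-\Phi_j(q_j)_{U_j}$ in (2.1). We get
$$r_j=(1-\theta_j)r_{j-1}-\Phi_jb_j-\sigma_j\xi_j, \tag{3.8}$$
where
$$b_j=f'_j-\theta_j(q_j)_{U_j},\qquad \sigma_j=\sqrt{\theta_j(1-\theta_j)}\,\|Q_jr_{j-1}\|.$$
The vector $b=(b_1,\dots,b_p)$ is $4K$-sparse. Using (b), we also have
$$\|b_j\|\le3\|q_j\|_{(2n_j)},\qquad \sigma_j^2\le\theta_j\alpha_j\|r_0\|^2. \tag{3.9}$$

*Step 5: proof of (c).* Define $\varepsilon_l=(q_l-\alpha_{l-1}h_l)/\sqrt{\alpha_{l-1}}$. Outside $U$ we have $h=0$. So (3.4) and (b) give $|\varepsilon_l|\le\|r_0\|\,|g_l|$ entrywise there. By (3.6) and (3.1),
$$\|\varepsilon_{U^c}\|_{(4K)}\le C\delta\|h\|.$$
To bound $\varepsilon_U$, unroll (3.8) and apply $\Phi_l^T$:
$$\varepsilon_l=\sqrt{\alpha_{l-1}}\,\big((A^TA-I)h\big)_l-\sum_{j<l}\sqrt{\frac{\alpha_{l-1}}{\alpha_j}}\,\Phi_l^T\Phi_j\frac{b_j}{\sqrt{\alpha_j}}-\sqrt{\alpha_{l-1}}\,\Phi_l^T\sum_{j<l}\frac{\sigma_j}{\alpha_j}\xi_j. \tag{3.10}$$
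We bound the three terms on $U$.

The first has norm at most $C\delta\|h\|$ by (3.1).

The second has the form $\Gamma'b'$ with $b'_j=b_j/\sqrt{\alpha_j}$; take $s_l=-\frac12\log\alpha_{l-1}$ and $t_j=-\frac12\log\alpha_j$. By (3.9) and $\alpha_j\ge\alpha_{j-1}/2$,
$$\|b'_j\|\le5\,\|\sqrt{\alpha_{j-1}}\,h_j+\varepsilon_j\|_{(2n_j)}.$$
Hence $\|b'\|\le5(\|h\|+\|\varepsilon\|_{(4K)})$. By (3.2), the second term has norm at most $C\delta(\|h\|+\|\varepsilon\|_{(4K)})$ on $U$.

For the third term, condition on $A_U$. We may assume $\|A_U\|\le2$, since otherwise (3.1) fails. The inner product of this term with a fixed unit vector $v$ supported in $U$ is, up to sign, $\sum_j\langle\xi_j,w_j\rangle$, where
$$w_j=\frac{\sigma_j}{\alpha_j}\sum_{l>j}\sqrt{\alpha_{l-1}}\,\Phi_lv_l .$$
Each $w_j$ is $\mathcal F'_{j-1}$-measurable. Since $\theta_j/\alpha_j=1/\alpha_j-1/\alpha_{j-1}$, the following inner sum telescopes:
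$$\sum_j\|w_j\|^2\le4\|r_0\|^2\sum_l\alpha_{l-1}\|v_l\|^2\sum_{j<l}\frac{\theta_j}{\alpha_j}\le4\|r_0\|^2.$$
By (F1) and a net on $U$, outside an exceptional event the third term has norm at most $C\delta\|r_0\|$ on $U$.

Altogether, $\|\varepsilon\|_{(4K)}\le C\delta\|h\|+C\delta\|\varepsilon\|_{(4K)}$. This proves (c), since $\delta$ is small.

*Step 6: proof of (d).* Represent $g_j$ as $G_j/\|G_j\|$. With probability at least $1-Ce^{-cm}$, we have $\|G_j\|\le\frac32\sqrt m$ and at least $m/10$ entries of $G_j$ exceed $\frac34$ in magnitude. So, outside an exceptional event, each of $g_1,g_2,g_3$ has $K$ entries of magnitude at least $1/(2\sqrt m)$.

At least two indices $j\le3$ have $n_j\le K$. For these, (3.7) and (b) give $\|Q_jr_{j-1}\|\ge\|r_3\|$. By (3.4), $\tilde x$ has at least $2K$ entries of magnitude at least $\|r_3\|/(2\sqrt m)$. Since $\tau\le2K$, the first inequality in (d) follows. The second follows from (3.1), because $r_3$ is the image under $A$ of the $5K$-sparse vector
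$$(x_1^*-\tilde x_1,\;x_2^*-\tilde x_2,\;x_3^*-\tilde x_3,\;h_4,\dots,h_p).\qquad\square$$

## 4. Convergence of MSAA

The two least-squares steps are handled as in the analysis of subspace pursuit [3].

**Lemma 4.1.** *On $\mathcal E$, in every state,*
$$\|x[S^+]-x^*\|^2\le(1+C\delta^2)\,\|x^*_{T\setminus\Lambda}\|^2.$$

*Proof.* Let $\hat h=x^*-\hat x$ and $D=(T\cap\Lambda)\setminus S^+$. Since $|S^+|=K\ge|T|$, we have $|S^+\setminus T|\ge|D|$. Thus
$$\|\hat x_D\|\le\|\hat x_{S^+\setminus T}\|\le\|\hat h_\Lambda\|.$$
By (3.3), $\|x^*_D\|\le2\|\hat h_\Lambda\|\le C\delta\|x^*_{T\setminus\Lambda}\|$. Consequently $\|x^*_{T\setminus S^+}\|^2\le(1+C\delta^2)\|x^*_{T\setminus\Lambda}\|^2$. Now apply (3.3) to $S^+$. $\square$

**Theorem 4.2.** *On $\mathcal E$, for any initial vectors and all $k\ge1$, the following hold.*

**(i)** *For every $\tau\in[K,2K]$,*
$$\|x^{(k+1)}-x^*\|\le\frac{C\delta}{\underline\alpha_p}\,\|x^{(k)}-x^*\|.$$

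**(ii)** *If $KL\le c\beta m$, then*
$$\|x^{(k+1)}-x^*\|\le(1-\beta/8)\,\|x^{(k)}-x^*\|.$$

*Whenever the factor is less than 1, MSAA reaches $x^*$ in finitely many iterations.*

*Proof.* Let $S$ be the current state and let $D=T\setminus\mathcal L_\tau(\tilde x)$. An index of $D$ is rejected either within its block or in the selection of $\mathcal L_\tau(\tilde x)$. Since $|T|\le K\le\tau$, the indices of each kind can be matched injectively with indices outside $T$ at which $|z|$ is at least as large. Therefore
$$\|z_D\|\le2\|z_{T^c}\|_{(K)}.$$
By Theorem 3.3(c),
$$z_j=x_j^*-(1-\alpha_{j-1})h_j+\sqrt{\alpha_{j-1}}\,\varepsilon_j.$$
On $S\cup T^c$, the vector $h$ is supported in $S$, and $\|h_S\|\le C\delta\|h\|$. Hence both $\|z_{T^c}\|_{(K)}$ and $\|(z-x^*)_S\|$ are at most $C\delta\|h\|$. On $T\setminus S$, we have $z_j=\alpha_{j-1}x^*_j+\sqrt{\alpha_{j-1}}\,\varepsilon_j$. It follows that
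$$\|x^*_{D\cap S}\|\le C\delta\|h\|,\qquad \|x^*_{D\setminus S}\|\le\frac{C\delta}{\underline\alpha_p}\|h\|. \tag{4.1}$$
Since $T\setminus\Lambda\subseteq D$, part (i) follows from Lemma 4.1.

For (ii), let $P=T\setminus S$ and $\Omega=\mathcal L_{\beta K}(d)$. Then $h_P=x^*_P$ and $\|h_P\|\ge(1-C\delta)\|h\|$. By (3.1), $\|d-h\|_{(2K)}\le C\delta\|h\|$. Thus
$$\sqrt\beta\,(1-C\delta)\|h\|\le\sqrt\beta\,\|d_P\|\le\|d_\Omega\|\le\|x^*_{P\cap\Omega}\|+C\delta\|h\|.$$
The hypothesis is $\delta^2\le c\beta$. It gives $\|x^*_{P\cap\Omega}\|^2\ge\frac\beta2\|h\|^2$, and so $\|x^*_{P\setminus\Omega}\|^2\le(1-\frac\beta2)\|h\|^2$.

Now $T\setminus\Lambda\subseteq(D\cap S)\cup(P\setminus\Omega)$. By Lemma 4.1 and the first bound in (4.1),
$$\|x[S^+]-x^*\|^2\le(1+C\delta^2)\big(1-\tfrac\beta2+C\delta^2\big)\|h\|^2\le\big(1-\tfrac\beta4\big)\|h\|^2.$$
This proves (ii). Finite termination follows because there are finitely many states. $\square$

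Part (ii) does not involve $\underline\alpha_p$. The sweep retains most of what has already been found in every block, while the gradient supplies the missing indices.

## 5. Lower bounds for MSAA

In this section $p\ge4$. A state *misses* an index $i\in T$ if it does not contain $i$. The first result gives two obstructions that follow directly from Theorem 3.3.

**Theorem 5.1.** *On $\mathcal E$ the following hold.*

**(i)** *Let $\tau=2K$. If a state misses an index $i\in T\cap B_l$ with $l>\lceil2\theta^{-1}\log m\rceil$, then all subsequent states miss $i$.*

**(ii)** *Let $x^*$ have entries in $\{0,\pm1\}$, and let $\tau$ be arbitrary. Let $J\ge3$ and $\nu\in(0,1]$ satisfy $\overline\alpha_J\le c\sqrt{\nu K/m}$. Suppose that a state misses at least $\nu K$ indices in blocks $j>J$. Then at least $\nu K/2$ indices in those blocks are still missed after $k$ iterations, for all*
$$k\le\frac{c\,\nu}{\beta+\overline\alpha_JL/\nu}.$$

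*Proof.* (i) Since $l>3$ and $h(i)\ne0$, Theorem 3.3(d) shows that $r_3\ne0$. By (a), $\alpha_3\ge\frac14$ and $\alpha_{l-1}\le2m^{-3/2}$. As $m$ is large, (b) gives
$$|z(i)|\le\|r_{l-1}\|\le\sqrt8\,m^{-3/4}\|r_3\|<\frac{\|r_3\|}{2\sqrt m}.$$
So $i\notin\Lambda$ by (d), and $i\notin S^+$ by Remark 2.1.

(ii) Consider a state that misses at least $\nu K/2$ indices beyond block $J$. By (3.3), $\|h\|\le2\sqrt K$. Put $t=\frac14\sqrt{\nu K/(2m)}$. By (c) and (d), a missed index $i$ beyond block $J$ can enter $\mathcal L_\tau(\tilde x)$ only if
$$\overline\alpha_J+\sqrt{\overline\alpha_J}\,|\varepsilon(i)|\ge t.$$
Since $\overline\alpha_J\le t/2$, the number of such indices is at most
$$4\overline\alpha_J\|\varepsilon\|_{(K)}^2/t^2\le C\,\overline\alpha_JKL/\nu.$$
The gradient contributes at most $\beta K$ more. Thus the number of missed indices beyond block $J$ falls by at most $K(\beta+C\overline\alpha_JL/\nu)$ in one iteration. The claim follows by induction. $\square$

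For $\tau=2K$, part (ii) allows a few correct indices to be found by chance in every iteration. For vectors supported in the last block, we now show that such finds are much rarer. The proof counts the possible histories of a run and exposes the columns of $\Phi_p$ one at a time.

**Theorem 5.2.** *Let $\tau=2K$ and $T\subseteq B_p$. Suppose that $|x^*(i)|=1$ on a set $T_0\subseteq T$ with $|T_0|\ge K/2$. Put $\overline\alpha=\overline\alpha_{p-1}$ and assume*
$$\overline\alpha\le c\min\{\sqrt{K/m},\,1/L\}. \tag{5.1}$$
*Then, for an absolute constant $c_1>0$, the following holds with probability at least $1-e^{-KL}$. Every run from a state $S^0$ with $|S^0\cap T_0|\le K/8$ misses at least $K/4$ indices of $T_0$ after each of its first*
$$N=\lfloor\exp(c_1/\overline\alpha)\rfloor$$
*iterations. If $KL\le c_1/\overline\alpha$, this holds after every iteration.*

*Proof.* Let $\Lambda^k$ and $S^k$ be the sets produced in the $k$th iteration. Define
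$$W^0=(S^0\cap B_p)\cup(T\setminus T_0),\qquad W^k=W^{k-1}\cup(\Lambda^k\cap B_p).$$
By Remark 2.1, $S^k\cap B_p\subseteq W^k$. Call the elements of $W^k\setminus W^{k-1}$ *new at time $k$*, and put $\ell=\lceil K/8\rceil$. It suffices to show that fewer than $\ell$ indices are new up to time $N$, since then $|T_0\setminus W^N|\ge K/4$.

*Step 1: records.* A *record* consists of an admissible $S^0$ and $\ell$ pairs $(k_s,i_s)$. Here $1\le k_s\le N$, the $i_s$ are distinct elements of $B_p\setminus W^0$, and the pairs are ordered by time and then by index. The number of records is at most
$$e^{KL}\binom m\ell N^\ell\le(e^{10L}N)^\ell. \tag{5.2}$$

Each record defines a *simulated run* from $S^0$. Its $k$th iteration is that of MSAA, except that before thresholding, $z_p$ is set to zero outside $W^0\cup\{i_s:k_s\le k\}$. By Remark 2.1, the simulated state at time $k$ depends only on $y$, on $\Phi_1,\dots,\Phi_{p-1}$, and on the columns indexed by this set.

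Suppose that a true run has at least $\ell$ new indices up to time $N$, and take the record of the first $\ell$. We claim that the true and simulated states agree at all times $k<k_\ell$.

Assume that they agree at time $k-1$. The true set $\Lambda^k\cap B_p$ consists of the $j$ highest-ranked entries of $z_p$ for some $j\le K$. These entries are nonzero and lie in $W^k$, so the simulation keeps them. If $j=K$, then $\tilde x$ is unchanged. If $j<K$, the next entry of $z_p$ appeared in $\tilde x$ and was rejected, and no other surviving entry of $z_p$ ranks above it. In both cases $\Lambda^k$ is unchanged. This proves the claim.

*Step 2: the probability of a fixed record.* For $1\le s\le\ell$, put
$$V_s=W^0\cup\{i_1,\dots,i_{s-1}\},\qquad \mathcal G_s=\sigma\big(y,\Phi_1,\dots,\Phi_{p-1},(a_i)_{i\in V_s}\big).$$
Then $|V_s|\le3K$. Let $\rho_s$ be the residual $r_{p-1}$ in iteration $k_s$ of the simulated run. It is $\mathcal G_s$-measurable.

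Let $x'$ be the restriction of $x^*$ to $T_0\setminus V_s$, so that $\|x'\|^2\ge K/4$. The vector
$$y'=Ax'=y-\sum_{i\in V_s}x^*(i)a_i$$
is also $\mathcal G_s$-measurable. Given $\mathcal G_s$, the remaining columns of $\Phi_p$ form a uniform isometry onto the orthogonal complement of the exposed columns, subject only to $Ax'=y'$. Hence
$$\zeta_s=a_{i_s}-\frac{x^*(i_s)}{\|x'\|^2}\,y'$$
has deterministic norm at most 1. If it is nonzero, its direction is uniform in a subspace of dimension $m-|V_s|-1\ge m/2$. By (F1), the event
$$\mathcal A_s=\Big\{|\langle\zeta_s,\rho_s\rangle|>\frac{\|\rho_s\|}{64\sqrt{\overline\alpha m}}\Big\}$$
has conditional probability at most $2e^{-c_2/\overline\alpha}$, for an absolute constant $c_2>0$. For $s<\ell$ it is $\mathcal G_{s+1}$-measurable. Therefore
$$\mathbb P(\mathcal A_1\cap\dots\cap\mathcal A_\ell)\le(2e^{-c_2/\overline\alpha})^\ell. \tag{5.3}$$

*Step 3: on $\mathcal E$, a true record forces every $\mathcal A_s$.* Consider iteration $k_s$ of the true run. By Step 1, $r_{p-1}=\rho_s$. The current state $S$ satisfies $S\cap B_p\subseteq V_s$. So $x=0$ and $h=x^*$ on $B_p\setminus V_s$, and in particular $\|h\|\ge\|x'\|>0$.

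Outside $B_p$, the vector $h$ is supported in $S$. Thus $\|h_p\|\ge\|h\|/2$ by (3.3). Since $i_s\in\Lambda^{k_s}$, Theorem 3.3(d) gives
$$|\langle a_{i_s},\rho_s\rangle|=|z(i_s)|\ge\frac{\|h\|}{8\sqrt m}. \tag{5.4}$$
On the other hand, Theorem 3.3(c) gives
$$\langle y',\rho_s\rangle=\alpha_{p-1}\|x'\|^2+\sqrt{\alpha_{p-1}}\,\langle x',\varepsilon\rangle.$$
We have $|x^*(i_s)|\le1$, $\sqrt K/2\le\|x'\|\le\|h\|$ and $\delta=\sqrt{KL/m}$. With (5.1), these imply
$$\frac{|x^*(i_s)|}{\|x'\|^2}\,|\langle y',\rho_s\rangle|\le\frac{2\big(\overline\alpha+C\delta\sqrt{\overline\alpha}\big)}{\sqrt K}\,\|h\|\le\frac{\|h\|}{16\sqrt m}. \tag{5.5}$$
Combining (5.4) and (5.5) gives $|\langle\zeta_s,\rho_s\rangle|\ge\|h\|/(16\sqrt m)$. By Theorem 3.3(b) and (3.1), $\|\rho_s\|\le2\sqrt{\overline\alpha}\,\|h\|$. So $\mathcal A_s$ occurs.

*Step 4: conclusion.* Take $c_1=c_2/2$. By (5.1), (5.2) and (5.3), the probability that some record satisfies all its events $\mathcal A_s$ is at most
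$$\big(2e^{10L-c_1/\overline\alpha}\big)^\ell\le e^{-16L\ell}\le e^{-2KL}.$$
Adding $\mathbb P(\mathcal E^c)$ proves the first assertion.

For the second, the next state is a function of the current one. So every state that a run ever visits is visited within its first $\lfloor e^{KL}\rfloor$ iterations. $\square$

Theorem 5.2 covers the zero start, for which $S^0=\emptyset$. The default start feeds $y$ into the first sweep gradually and is not a state. The next lemma shows that one large entry cancels this advantage.

**Lemma 5.3.** *Let $\tau=2K$ and $K\ge2$. Let $x^*$ equal 1 on a set $T_0\subseteq B_p$ of size $K-1$, equal $M$ at one further index $i_0\in B_p$, and vanish elsewhere. If $M$ is large enough in terms of $m,p,K$, then with probability at least $1-(25K/m)^{K/8}$ the first iteration from the default start yields a state $S$ with $|S\cap T_0|\le K/8$.*

*Proof.* By Remark 2.1, $S\cap B_p\subseteq\mathcal L_K(z_p)$. All selections are invariant under scaling $y$, so first consider the limiting input $y=a_{i_0}$. From the default start,
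$$u_1=y/p,\qquad u_{j+1}=u_j-\Phi_j\mathcal H_K(\Phi_j^Tu_j)+y/p.$$
For $j<p$, the matrix $\Phi_j$ is independent of $(y,u_j)$. If $u_j\ne0$, then almost surely the entries of $z_j$ have distinct magnitudes. Moreover, as in (3.5), $u_{j+1}$ contains a nonzero random term that is uniform on a sphere in $u_j^\perp$. By induction, $u_p\notin\operatorname{span}(y)$ almost surely.

Given $y$ and $u_p$, the entries of $z_p$ other than $i_0$ are therefore uniform on a sphere of positive radius. So there are almost surely no ties in $z_p$, and $\mathcal L_K(z_p)\setminus\{i_0\}$ is a uniformly random subset of $B_p\setminus\{i_0\}$ given its size. It contains $\ell=\lceil K/8\rceil$ or more elements of $T_0$ with probability at most
$$\binom K\ell\Big(\frac K{m-1}\Big)^\ell\le\Big(\frac{24K}m\Big)^{K/8}.$$
In the absence of ties, the sets $\mathcal L_K(z_j)$ are locally constant in $y$. Letting $M\to\infty$ completes the proof. $\square$

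## 6. The phase transition

**Theorem 6.1.** *Fix $\eta\in(0,\frac14)$. Let $p\ge p_0(\eta)$ and $K\log(en/K)\le c_0^2m$.*

**(i)** *Suppose that $K\le(\frac14-\eta)m/p$, and fix any $K$-sparse $x^*$. With probability at least $1-e^{-KL}$, for every $\tau\in[K,2K]$, any initial vectors and all $k\ge1$,*
$$\|x^{(k+1)}-x^*\|\le p^{-\eta}\|x^{(k)}-x^*\|.$$

**(ii)** *Suppose that $K\ge(\frac14+\eta)m/p$ and $\tau=2K$.*

- **(a)** *Let $x^*$ have $K$ entries $\pm1$ in the last block and zeros elsewhere. With probability at least $1-e^{-KL}$, the run from the zero start satisfies*
$$\|x^{(k)}-x^*\|\ge\tfrac12\|x^*\|\qquad\text{for all }k\le\exp(\sqrt p).$$
*If $K\le\sqrt p$, this holds for all $k$.*
- **(b)** *Let $K\ge2$ and let $x^*$ be as in Lemma 5.3. With probability at least $1-e^{-KL}-(25K/m)^{K/8}$, the run from the default start misses at least $K/4$ nonzero entries of $x^*$ for all $k\le\exp(\sqrt p)$. If $K\le\sqrt p$, this holds for all $k$.*
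- **(c)** *Let $x^*$ be a $K$-sparse vector with entries in $\{0,\pm1\}$ that has at least $\eta K/2$ nonzero entries in blocks $j>(1-\eta)p$. With probability at least $1-e^{-KL}$, the run from the zero start satisfies $x^{(k)}\ne x^*$ for all $k\le\sqrt p$.*

*Proof.* All $o(1)$ terms refer to $p\to\infty$ and are uniform in $m$ and $K$.

(i) The functions $t\log(ep/t)$ and $t\log(e/t)$ increase on $(0,1)$. With Lemma 3.1 this gives
$$\delta\le p^{-1/2+o(1)},\qquad p\theta\le(\tfrac12-2\eta+o(1))\log p.$$
Hence $C\delta/\underline\alpha_p\le p^{-2\eta+o(1)}$, and Theorem 4.2(i) applies.

(ii) Since $L\ge\log p$, we have $K/m=\delta^2/L\to0$. So the asymptotic formula of Lemma 3.1 applies. If $K\le m/p$, then $\delta=o(1)$, and
$$(1-C_1\delta)\,p\theta\ge(\tfrac12+2\eta-o(1))\log p.$$
If $K>m/p$, the left side is at least $(\frac32-o(1))\log p$, so the same inequality holds.

Put $J=\lfloor(1-\eta)p\rfloor$. Since $(\frac12+2\eta)(1-\eta)>\frac12+\eta$, for large $p$ we have
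$$\overline\alpha_{p-1}\le\overline\alpha_J\le p^{-1/2-\eta},\qquad \sqrt{K/m}\ge\tfrac12p^{-1/2},\qquad L\le\log(4ep^2).$$
Thus (5.1) holds and $c_1/\overline\alpha_{p-1}\ge\sqrt p$. If $K\le\sqrt p$, then also $KL\le c_1/\overline\alpha_{p-1}$.

Part (a) now follows from Theorem 5.2 with $T_0=T$. Part (b) follows from Lemma 5.3 and Theorem 5.2. Part (c) follows from Theorem 5.1(ii) with $\beta=0$ and $\nu=\eta/2$. $\square$

**Remark 6.2.** The constant $\frac14$ comes from comparing two sizes. For $K=\kappa m/p$, a missed unit entry in the last block is damped to $p^{-2\kappa+o(1)}$. The spurious entries created in the first blocks have size $p^{-1/2+o(1)}$.

The lower bound is not confined to the last block. By the Chernoff bound, a uniformly random support of size $K$ meets the condition in (ii)(c) with probability at least $1-e^{-\eta K/8}$.

**Remark 6.3.** Zhao and Sun suggest an RIP-based analysis as future work. Take $K=\lfloor\sqrt p\rfloor$ and $m=2pK$. By (3.1), with high probability the restricted isometry constant of order $5K$ is $O(\sqrt{\log p/p})$. Yet by (ii)(a), MSAA with $\tau=2K$ fails to converge. So no bound on this constant that is independent of $p$ can guarantee global convergence for all $\tau$.

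**Remark 6.4.** The results have the following limits.

- They concern noiseless data and a vector $x^*$ chosen independently of $A$.
- The constant $\frac14$ is asymptotic in $p$. It does not locate the transition for the values $p=2$ and $p=5$ tested in [14].
- For $K>\sqrt p$, Theorem 6.1(ii) bounds the number of iterations from below and does not exclude eventual convergence.
- The constant in Theorem 4.2(ii) is not optimized.

## 7. Conclusions

For independent Haar blocks, the alternating sweep in MSAA acts as a gradient step whose step size decays geometrically along the blocks. For large $p$, a fast convergence guarantee valid for every fixed sparse vector and all $\tau$ therefore extends to $K=(\frac14-\eta)m/p$. It fails at $K=(\frac14+\eta)m/p$, where the gradient-free algorithm can need more than $\exp(\sqrt p)$ iterations. Taking a fixed fraction of the indices from the gradient restores global linear convergence for $K$ of order $m/\log p$. The sharp constant for the default choice $\tau=K$ remains open.
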